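# Global Optimization of Non-Concave Utilities in Wireless Networks with Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study a single-hop wireless network with $M$ users, and maximize a sum of bounded non-decreasing utilities of time average throughput. The utilities need not be concave, and the channels can have unknown, arbitrary correlations across users. We show that the *global* optimum can be matched in polynomial time if transmission rates are multiplied by a speedup factor. Suppose channel states are i.i.d. over slots and a max-weight scheduler is available. For TDMA, OFDMA and polymatroid rate regions, speedup $e$ suffices, and speedup $s\in(1,e]$ earns a fraction $\ln s$ of the optimum. Unless NP = RP, speedup $e/(e-1)$ is necessary for the full optimum. For conflict graphs of interference degree $\Delta$, speedup $\Delta+O(\Delta^{2/3})$ suffices and, unless NP = RP, speedup $\Delta$ is necessary. For arbitrary sample paths fixed in advance, with a known horizon and fixed $\Delta$, there is a sharp threshold at speedup $\ln M/\ln\ln M$ as $M\to\infty$. The achievability results allow errors that can be made as small as desired.

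**Index Terms—** Opportunistic scheduling, sigmoidal utility, admission control, resource augmentation

## I. Introduction

Consider $M$ users that share a wireless network in slotted time and always have data to send. On slot $t$ the controller observes a channel state $\omega(t)$ and chooses a rate vector $x(t)$ from a set $\mathcal P(\omega(t))\subseteq[0,1]^M$. Define

$$\overline x(T)=\frac1T\sum_{t=0}^{T-1}x(t),\qquad \phi(x)=\sum_{i=1}^M\phi_i(x_i).$$

The goal is to make $\phi(\overline x(T))$ large. Each $\phi_i$ is non-decreasing, but it can be a sigmoid, a threshold, or a staircase of video qualities.

When the $\phi_i$ are concave, drift-plus-penalty methods approach the global optimum without knowing the channel statistics [5], and they also give guarantees on arbitrary sample paths [6]. Neely [1] treated non-concave utilities in a more general network model. He set the global problem aside as intractable, and obtained a first-order optimality condition under a convergence assumption. He also noted that his algorithm does not adapt to system changes. Wei and Neely [2] later bounded the time needed to approach a first-order condition. Global guarantees are known for static problems with many users and few constraints [3][4], but the throughput region of a fading channel can have exponentially many faces.

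A first-order condition says little about utility. If every $\phi_i$ is flat near zero, then serving nobody satisfies it. This paper asks how much extra capacity an efficient algorithm needs in order to match the global optimum. An algorithm with *speedup* $s$ has its rates multiplied by $s$, so it earns $\phi(s\overline x(T))$. It is compared with the best policy at the original rates. Speedup is a standard measure in processor scheduling [7] and packet switching [8]. We prove the following bounds on the speedup needed to match the optimum, up to arbitrarily small errors.

| Channel process | Network | Necessary | Sufficient |
|---|---|---|---|
| i.i.d. | TDMA, OFDMA, polymatroid | $e/(e-1)$ | $e$ |
| i.i.d. | interference degree $\Delta$ | $\Delta$ | $\Delta+3\Delta^{2/3}+3$ |
| arbitrary, fixed in advance | fixed $\Delta$, $M\to\infty$ | $(1-o(1))\frac{\ln M}{\ln\ln M}$ | $(1+o(1))\frac{\ln M}{\ln\ln M}$ |

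In the first two rows the algorithms use a max-weight scheduler, and the lower bounds assume NP $\ne$ RP. In the last row the horizon is known, and the lower bound holds for unlimited computation. Without speedup, no constant fraction of the optimum can be guaranteed in polynomial time unless NP = RP, even for i.i.d. ON/OFF channels.

The first row rests on giving the users independent exponential random weights. The contribution of a user to the expected optimal weighted utility then equals the expected utility that this user actually receives. Local search on a single potential function therefore controls both the total utility and the throughput of every admitted user.

Several ingredients have precedents. The exponential identity is a form of the potential property of weighted Shapley values [9][10]. Local search on an auxiliary objective appears in [11]. Lemma 3 adapts a duality argument from auction theory [12]. The algorithm for conflict graphs uses randomized rounding with contention resolution [13]. Section IV uses geometrically increasing commitment probabilities, which were introduced in [14] to pick one winner among many candidates with a logarithmic loss.

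Section II gives the model and the algorithm for i.i.d. channels. Section III proves its guarantees and the converse results. Section IV treats arbitrary sample paths.

## II. Model and Algorithm

### A. Model Assumptions

Each $\phi_i:[0,\infty)\to[0,1]$ is non-decreasing and right-continuous, with $\phi_i(0)=0$. The controller can evaluate $\phi_i$ and its inverse $w\mapsto\min\{x:\phi_i(x)\ge w\}$.

Each set $\mathcal P(\omega)$ is compact and convex, so time sharing within a slot is allowed. It is also downward closed: if $0\le x'\le x\in\mathcal P(\omega)$, then $x'\in\mathcal P(\omega)$. For $\lambda\ge0$, define

$$h_\omega(\lambda)=\max_{x\in\mathcal P(\omega)}\lambda\cdot x .$$

A *max-weight call* returns a maximizer and counts as one operation. Numerical data are rational numbers of polynomial length. We treat two classes of networks.

*Definition 1:* A network has the *substitutes property* if, for all $\omega$ and all $\lambda,\mu\ge0$,

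$$h_\omega(\lambda\vee\mu)+h_\omega(\lambda\wedge\mu)\le h_\omega(\lambda)+h_\omega(\mu),\tag{1}$$

where $\vee$ and $\wedge$ are the entrywise maximum and minimum.

For example, take a polymatroid with rank function $g$, and scale coordinate $i$ by a rate $r_i(\omega)$. Then $h_\omega(\lambda)=\int_0^\infty g(\{i:\lambda_ir_i>u\})\,du$, and (1) follows from submodularity of $g$. This covers TDMA (one user at a time), service of $k$ users at a time, and Gaussian multiple access with fixed powers [16]. Property (1) is preserved under sums, so OFDMA with fixed power per subchannel is also covered.

*Definition 2:* In a *conflict graph network*, $\omega$ specifies rates $r_i\in[0,1]$ and a graph on the users. Any independent set can transmit at these rates, and $\mathcal P(\omega)$ is the resulting convex hull. The *interference degree* is at most $\Delta$ if every independent set has at most $\Delta$ members in each closed neighborhood [15]. TDMA has $\Delta=1$.

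Until Section IV, the process $\omega(t)$ is i.i.d. with an unknown distribution. Let $h(\lambda)=\mathbb E\{h_\omega(\lambda)\}$. The throughput region and the optimal utility are

$$\mathcal Y=\{x\ge0:\lambda\cdot x\le h(\lambda)\ \ \forall\lambda\ge0\},\qquad \phi^{opt}=\sup_{x\in\mathcal Y}\phi(x).$$

*Definition 3:* An *$(s,\rho)$-algorithm* is given $\epsilon\in(0,1)$, but not the distribution. It uses $\mathrm{poly}(M,1/\epsilon)$ operations per slot. For each $T\ge T_0$, where $T_0=\mathrm{poly}(M,1/\epsilon)$, it ensures with probability at least $1-\epsilon$ that

$$\sum_{i=1}^M\phi_i\big(s\,\overline x_i(T)+\epsilon\big)\ge\rho\,\phi^{opt}-\epsilon.\tag{2}$$

The slack inside $\phi_i$ accommodates discontinuous utilities.

Like the search method in [1, Section IV], our algorithm has three phases. It learns the throughput region, chooses a target rate for each user, and then delivers the targets.

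### B. Learning the Region

Let $\delta=1/\lceil 7sM/\epsilon\rceil$. Phase 1 records the first $n$ channel states. Define

$$\hat{\mathcal Y}=\frac1n\sum_{\tau<n}\mathcal P(\omega(\tau)),\qquad \hat h=\frac1n\sum_{\tau<n}h_{\omega(\tau)}.$$

Write $(x-\delta)^+$ for the vector with entries $\max[x_i-\delta,0]$.

*Lemma 1:* For some $n=O(\delta^{-2}M\log(1/\delta))$, the following holds with probability at least $1-\epsilon/3$. Every $x\in\mathcal Y$ has $(x-\delta)^+\in\hat{\mathcal Y}$, and every $x\in\hat{\mathcal Y}$ has $(x-\delta)^+\in\mathcal Y$.

*Proof:* On the probability simplex, each $h_\omega$ takes values in $[0,1]$ and is 1-Lipschitz in $\ell_1$. Apply Hoeffding's inequality on a $\delta/3$-net of size at most $(9/\delta)^M$. With the stated probability, $|\hat h(\lambda)-h(\lambda)|\le\delta\|\lambda\|_1$ for all $\lambda\ge0$.

Given $x\in\mathcal Y$ and $\lambda\ge0$, let $\lambda'$ keep only the entries of $\lambda$ for which $x_i>\delta$. Then

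$$\lambda\cdot(x-\delta)^+\le h(\lambda')-\delta\|\lambda'\|_1\le\hat h(\lambda')\le\hat h(\lambda).$$

The other direction is symmetric. □

On the grid $\{0,\delta,\ldots,1\}$, define

$$\psi_i(a)=\delta\lfloor\phi_i(a+2\delta)/\delta\rfloor .$$

The *targets* of user $i$ are $0$ and the grid points at which $\psi_i$ strictly increases. For a vector $\theta$ of targets, let $\psi(\theta)=\sum_i\psi_i(\theta_i)$. Phase 2 must find a target vector $\theta$ such that

$$(\theta/s-\delta)^+\in\hat{\mathcal Y},\tag{3}$$

$$\psi(\theta)\ge\rho\,\psi(y)-3M\delta\quad\text{for every target vector } y\in\hat{\mathcal Y}.\tag{4}$$

### C. Choosing Targets under Substitutes

For a target $a$, let $G_i^a$ be the least concave function on $[0,a]$ that is at least $\psi_i$ at all targets up to $a$. Extend it by the constant $\psi_i(a)$ beyond $a$. It is concave, non-decreasing and piecewise linear.

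Let $\xi_1,\ldots,\xi_M$ be independent exponential random variables of mean 1. Define

$$W(\theta,\xi)=\max_{x\in\hat{\mathcal Y}}\sum_i\xi_iG_i^{\theta_i}(x_i),\qquad \Psi(\theta)=\mathbb E\{W(\theta,\xi)\}-\frac{\psi(\theta)}s.\tag{5}$$

Call $\theta$ *locally optimal* if no change in the target of one user raises $\Psi$ by more than $\delta^2$. Phase 2 starts from $\theta=0$ and makes improving single-user changes until it reaches such a vector.

### D. Choosing Targets on Conflict Graphs

Let $r_i(\tau)$ and $N_\tau(i)$ be the rate and the set of neighbors of user $i$ in sample $\tau$. Solve the following linear program, in which $a$ ranges over the targets of the relevant user:

$$\begin{aligned}
\text{Maximize:}\quad&\textstyle\sum_{i,a}p_{ia}\psi_i(a)\\
\text{Subject to:}\quad&\textstyle\sum_ap_{ia}=1,\qquad 0\le z_{ia}(\tau)\le p_{ia},\\
&\textstyle\frac1n\sum_\tau r_i(\tau)z_{ia}(\tau)=a\,p_{ia},\\
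&\textstyle\sum_{j\in N_\tau(i)}\sum_az_{ja}(\tau)\le\Delta,\\
&\textstyle\big(\sum_aa\,p_{ia}\big)_{i=1}^M\in\hat{\mathcal Y}.
\end{aligned}\tag{6}$$

Let $\beta=\frac12\Delta^{-1/3}$, and round the solution as follows:

- (Base targets) Let $b_i$ be the largest target with $\sum_{a\ge b_i}p_{ia}\ge1/2$.
- (Upgrades) Independently, each user draws at most one target $a_i>b_i$, choosing $a$ with probability $p_{ia}/(1-\beta)$. These probabilities sum to at most 1. Set $u_i(\tau)=z_{ia_i}(\tau)/p_{ia_i}$, or $u_i(\tau)=0$ if nothing is drawn.
- (Load test) For each user that drew a target, compute
$$\Lambda_i=\frac1{na_i}\sum_\tau r_i(\tau)u_i(\tau)\sum_{j\in N_\tau(i)}u_j(\tau).$$
Set $\theta_i=a_i$ if $\Lambda_i\le\Delta+3\Delta^{2/3}$. All other users get $\theta_i=b_i$.

Repeat the rounding $\lceil\delta^{-1}\ln(3/\epsilon)\rceil$ times, and keep the vector with the largest $\psi(\theta)$.

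### E. Virtual Queues

Phase 3 is ordinary max-weight scheduling [21]. Let $\gamma=(\theta/s-3\delta)^+$ and $Q(n)=0$. On each slot $t\ge n$, choose $x(t)\in\mathcal P(\omega(t))$ to maximize $Q(t)\cdot x(t)$, and update

$$Q_i(t+1)=\max[Q_i(t)-x_i(t),0]+\gamma_i .$$

*Lemma 2:* Suppose $1\le s\le\mathrm{poly}(M)$ and $0<\rho\le1$. If Phase 2 runs in polynomial time and satisfies (3) and (4) with probability at least $1-\epsilon/3$, then the three phases form an $(s,\rho)$-algorithm.

*Proof:* Condition on the success of the first two phases. Take any $x\in\mathcal Y$, and round $(x-\delta)^+$ down to a target vector $y$. Then $y\in\hat{\mathcal Y}$ and $\psi(y)\ge\phi(x)-M\delta$. Hence (4) gives

$$\psi(\theta)\ge\rho\,\phi^{opt}-4M\delta\ge\rho\,\phi^{opt}-\epsilon.\tag{7}$$

By (3) and Lemma 1, $(\theta/s-2\delta)^+\in\mathcal Y$. This vector exceeds $\gamma$ by $\delta$ wherever $\gamma_i>0$, and the other queues stay empty. Squaring the queue update gives

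$$\mathbb E\left\{\tfrac12\|Q(t+1)\|^2-\tfrac12\|Q(t)\|^2\,\middle|\,Q(t)\right\}\le M+Q(t)\cdot\gamma-h(Q(t))\le M-\delta\sum_iQ_i(t).\tag{8}$$

Thus $\mathbb E\{\|Q(T)\|^2\}\le2MT$.

Let $T\ge\max[n/\delta,\,6M/(\epsilon\delta^2)]$. With probability at least $1-\epsilon/3$, every $Q_i(T)\le\delta T$. Since $\sum_{t=n}^{T-1}x_i(t)\ge(T-n)\gamma_i-Q_i(T)$, we obtain $\overline x_i(T)\ge\theta_i/s-5\delta$. Therefore $s\overline x_i(T)+\epsilon\ge\theta_i+2\delta$, so the left side of (2) is at least $\psi(\theta)$. Now apply (7). □

## III. Performance Analysis

### A. Two Properties of the Potential

Assume in this subsection that the network has the substitutes property, so that $\hat h$ satisfies (1). The first lemma says that granting several rate guarantees together costs at least the sum of their separate costs.

*Lemma 3:* Let $F_1,\ldots,F_M$ be continuous, concave and non-decreasing on $[0,1]$, and let $y\in\hat{\mathcal Y}$. For a set $B$ of users, define

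$$V(B)=\max\Big\{\sum_jF_j(x_j):x\in\hat{\mathcal Y},\ x_j\ge y_j\ \ \forall j\in B\Big\}.$$

Then $\sum_{i\in B}[V(\emptyset)-V(\{i\})]\le V(\emptyset)-V(B)$.

*Proof:* Let $F_j^0(\lambda)$ and $F_j^1(\lambda)$ be the maxima of $F_j(u)-\lambda u$ over $[0,1]$ and over $[y_j,1]$, respectively. Dualize the constraint $u\le x$ with $x\in\hat{\mathcal Y}$. The minimax theorem gives

$$V(B)=\inf_{\lambda\ge0}\Big[\hat h(\lambda)+\sum_{j\notin B}F_j^0(\lambda_j)+\sum_{j\in B}F_j^1(\lambda_j)\Big].\tag{9}$$

If $u$ attains $F_j^0(\lambda)$, then $\max[u,y_j]$ attains $F_j^1(\lambda)$. Almost everywhere, the derivative of each function is minus its maximizer. Hence $F_j^1-F_j^0$ is non-increasing, and

$$F_j^1(\lambda_j\vee\mu_j)+F_j^0(\lambda_j\wedge\mu_j)\le F_j^1(\lambda_j)+F_j^0(\mu_j).$$

Let $B$ and $B'$ be disjoint, with dual vectors $\lambda$ and $\mu$ in (9). Use $\lambda\vee\mu$ for $B\cup B'$ and $\lambda\wedge\mu$ for $\emptyset$. The last inequality and (1) give

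$$V(B\cup B')+V(\emptyset)\le V(B)+V(B').$$

The result follows by induction on $|B|$. □

The second lemma says that a locally optimal vector never promises a user more than can be delivered. It is the reason for using exponential weights.

*Lemma 4:* Every locally optimal $\theta$ satisfies (3).

*Proof:* Let $x(\xi)$ be a measurable maximizer in (5). By downward closure, we can take $x(\xi)\le\theta$. Fix a user $i$ with $\theta_i>0$, and fix $\xi_j$ for $j\ne i$. For feasible $u$, define

$$C(u)=\max\Big\{\sum_{j\ne i}\xi_jG_j^{\theta_j}(x_j):x\in\hat{\mathcal Y},\ x_i=u\Big\}.$$

This function is concave and non-increasing.

For any of the functions $G=G_i^a$, let $u_G(v)$ maximize $vG(u)+C(u)$. The maximum is convex in $v$, equals $C(0)$ at $v=0$, and has derivative $G(u_G(v))$ almost everywhere. The tail probability of $\xi_i$ equals its density, so

$$\mathbb E\Big\{\max_u\,[\xi_iG(u)+C(u)]\Big\}-C(0)=\int_0^\infty e^{-v}G(u_G(v))\,dv=\mathbb E\{G(u_G(\xi_i))\}.\tag{10}$$

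Now take $G=G_i^{\theta_i}$, and let $[a,\theta_i]$ be its last linear piece before it becomes constant. Then $a$ is a target, $\psi_i(\theta_i)-\psi_i(a)\ge\delta$, and $G_i^a=\min[G,\psi_i(a)]$. Since $vG+C$ is concave and $C$ is non-increasing, $\min[u_G(v),a]$ maximizes $vG_i^a+C$.

Apply (10) to $G$ and to $G_i^a$, subtract, and average over the other weights. This shows that lowering $\theta_i$ to $a$ changes $\Psi$ by exactly

$$[\psi_i(\theta_i)-\psi_i(a)]\left(\frac1s-\frac{\mathbb E\{(x_i(\xi)-a)^+\}}{\theta_i-a}\right).$$

This is at most $\delta^2$, so the term in parentheses is at most $\delta$. For $0\le u\le\theta_i$ we have $u/\theta_i\ge(u-a)^+/(\theta_i-a)$. Hence

$$\mathbb E\{x_i(\xi)\}\ge\theta_i(1/s-\delta)\ge\theta_i/s-\delta .$$

The vector $\mathbb E\{x(\xi)\}$ belongs to $\hat{\mathcal Y}$ by convexity, and (3) follows. □

### B. The Performance Theorem

*Theorem 1:* Suppose the assumptions of Section II-A hold and $\omega(t)$ is i.i.d. Then:

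(a) For networks with the substitutes property and each $s\in(1,e]$, there is an $(s,\ln s)$-algorithm. In particular, there is an $(e,1)$-algorithm.

(b) For conflict graph networks of interference degree at most $\Delta$, there is a $(\Delta+3\Delta^{2/3}+3,\ 1)$-algorithm.

Neither speedup depends on the number of users, the utilities, or the channel distribution. The proof of (a) applies to *every* locally optimal vector, so the starting point of the search does not matter.

*Proof:* (Theorem 1 part (a)) Let $\rho=\ln s$, let $\theta$ be locally optimal, and let $y\in\hat{\mathcal Y}$ be a target vector. Lemma 4 gives (3). To prove (4), define

$$U=\{i:y_i>\theta_i\},\qquad g_i=\psi_i(y_i)-\psi_i(\theta_i).$$

Apply Lemma 3 with $F_j=\xi_jG_j^{\theta_j}$, and write $D_i(\xi)=V(\emptyset)-V(\{i\})$. We have $V(\emptyset)\le\sum_j\xi_j\psi_j(\theta_j)$ and $V(U)\ge\sum_jF_j(y_j)$. Further, $G_j^{\theta_j}(y_j)$ equals $\psi_j(\theta_j)$ for $j\in U$, and is at least $\psi_j(y_j)$ for $j\notin U$. Taking expectations gives

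$$\sum_{i\in U}\mathbb E\{D_i\}\le-\sum_{j\notin U}g_j.\tag{11}$$

Fix $i\in U$, and raise its target to $y_i$. This cannot decrease $W$, because $G_i^{y_i}\ge G_i^{\theta_i}$. Evaluating the new objective at the maximizer for $V(\{i\})$ shows that $W$ increases by at least $\xi_ig_i-D_i$. Thus the expected increase is at least

$$\mathbb E\{1_{\{\xi_i>\rho\}}(\xi_ig_i-D_i)\}.\tag{12}$$

As a function of $\xi_i$, the value $V(\{i\})$ has slope $\psi_i(\theta_i)$, while $V(\emptyset)$ has slope at most $\psi_i(\theta_i)$. So $D_i$ is non-increasing in $\xi_i$, which gives $\mathbb E\{D_i\mid\xi_i>\rho\}\le\mathbb E\{D_i\}$. Also, $\Pr[\xi_i>\rho]=1/s$ and $\mathbb E\{\xi_i\mid\xi_i>\rho\}=1+\rho$. Hence (12) is at least

$$\frac{(1+\rho)g_i-\mathbb E\{D_i\}}s .$$

By local optimality, the expected increase is at most $g_i/s+\delta^2$. Therefore $\rho g_i\le\mathbb E\{D_i\}+s\delta^2$. Summing over $U$ and using (11) yields

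$$\psi(y)-\psi(\theta)=\sum_{i\in U}g_i+\sum_{j\notin U}g_j\le(1-\rho)\sum_{i\in U}g_i+sM\delta^2\le(1-\rho)\psi(y)+3M\delta .$$

This is (4).

It remains to bound the running time. The value $W(\theta,\xi)$ is the convex minimum (9) with $B=\emptyset$, and we can restrict to $\lambda_i\le\xi_i/\delta$. The subgradient method computes it to inverse polynomial accuracy, using $n$ max-weight calls per step. Since $\mathbb E\{W^2\}\le2M^2$, polynomially many draws of $\xi$ estimate $\Psi$ to within $\delta^2/8$. The failure probability, including that of drawing a weight above a polynomial cutoff, can be made any inverse polynomial.

Accept a change when its estimated gain is at least $\delta^2/2$. If all estimates are accurate, each accepted change gains at least $\delta^2/4$, and the search stops only at a locally optimal vector. Since $|\Psi|\le M$, there are at most $8M/\delta^2$ changes. A union bound and Lemma 2 complete the proof. □

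*Proof:* (Theorem 1 part (b)) Max-weight calls optimize linear functions over $\hat{\mathcal Y}$. By the equivalence of optimization and separation for rational polytopes [17], the program (6) can be solved in polynomial time.

Any target vector $y\in\hat{\mathcal Y}$ gives a feasible point of (6). Set $p_{iy_i}=1$, and let $z_{iy_i}(\tau)$ be the airtime of user $i$ in a schedule that delivers exactly $y$. So the value of (6) is at least $\psi(y)$.

We first check (3). The base vector satisfies $b_i\le2\sum_aa\,p_{ia}$, so $b\in2\hat{\mathcal Y}$. To serve the upgrades in sample $\tau$, let each user $i$ contend independently with probability $u_i(\tau)$. Order the contenders uniformly at random. A contender transmits if it precedes all of its contending neighbors. Two applications of Jensen's inequality show that a user who drew $a_i$ receives at least

$$\frac1n\sum_\tau\frac{r_i(\tau)u_i(\tau)}{1+\sum_{j\in N_\tau(i)}u_j(\tau)}\ge\frac{a_i}{1+\Lambda_i}.$$

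The vector of accepted upgrades therefore lies in $(1+\Delta+3\Delta^{2/3})\hat{\mathcal Y}$. Adding $b$ shows that $\theta/s\in\hat{\mathcal Y}$ for $s=\Delta+3\Delta^{2/3}+3$.

We next check (4) with $\rho=1$. Given the draw of user $i$, the load $\Lambda_i$ is a sum over $j\ne i$ of independent variables in $[0,1]$. Its mean, and hence its variance, is at most $\Delta/(1-\beta)\le\Delta+\Delta^{2/3}\le2\Delta$. By Chebyshev's inequality, the load test fails with probability at most $2\Delta/(2\Delta^{2/3})^2=\beta$. Thus

$$\mathbb E\{\psi(\theta)\}\ge\sum_i\Big[\psi_i(b_i)+\sum_{a>b_i}p_{ia}\big(\psi_i(a)-\psi_i(b_i)\big)\Big]\ge\sum_{i,a}p_{ia}\psi_i(a).$$

Since $0\le\psi(\theta)\le M$, each trial achieves at least its mean minus $M\delta$ with probability at least $\delta$. The best trial satisfies (4) with probability at least $1-\epsilon/3$, and Lemma 2 applies. □

*Remark 1:* The queues of Phase 3 can be actual queues, fed by flow controllers that admit $\gamma_i$ per slot. When the first two phases succeed, (8) shows that they are strongly stable, with average total backlog at most $M/\delta$.

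### C. Lower Bounds on Speedup

*Theorem 2:* Suppose NP $\ne$ RP, and fix $\rho\in(0,1]$ and $s\ge1$. The following hold even for threshold utilities, with known distributions and max-weight problems that are solvable in polynomial time.

(a) If $s<\rho/(1-e^{-\rho})$, there is no $(s,\rho)$-algorithm for TDMA with ON/OFF channels.

(b) If $\Delta\ge2$ and $s<\rho\Delta$, there is no $(s,\rho)$-algorithm for conflict graph networks of interference degree at most $\Delta$.

Taking $s=1$ in (a) rules out every constant fraction. The function $\ln[\rho/(1-e^{-\rho})]$ is concave, tends to 0 at 0, and exceeds $0.458$ at 1. So (a) forces $\rho\le2.2\ln s$, and the tradeoff in Theorem 1(a) is optimal to within a factor of $2.2$. Part (b) shows that Theorem 1(b) is asymptotically exact as $\Delta$ grows.

We use two known results. For every $\eta>0$, it is NP-hard to distinguish the YES and NO cases of each problem below.

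- (Coverage [18][19]) We are given subsets of a universe $E$, each of size $|E|/m$. YES: some $m$ of them partition $E$. NO: no $m$ of them cover more than a fraction $1-1/e+\eta$ of $E$.
- (Label cover [18], in the form stated in [20]) Fix $\Delta\ge2$. We are given a regular $\Delta$-uniform hypergraph with $m$ vertices and edge set $E$. For each edge $f$ and vertex $v\in f$, there is a map $\pi_{f,v}$ from labels to colors. YES: some labeling gives all vertices of each edge the same color. NO: under every labeling, at most a fraction $\eta$ of the edges have two vertices of the same color.

*Proof:* (Theorem 2) We can assume $m$ is large, since bounded $m$ permits exhaustive search. In both parts, $\omega(t)$ is uniform on $E$. We simulate the assumed algorithm with $\epsilon=1/m^2$ for $T=\max[T_0,m|E|]$ slots. With probability $1-o(1)$, the empirical distribution of $\omega(t)$ is within $o(1)$ of uniform in total variation.

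(a) Each subset is a user, which is ON when it contains $\omega(t)$. Let $\phi_i(x)=1_{\{x\ge1/m\}}$. Choose $c>0$ with $\rho/s>1-e^{-\rho}+c$.

In a YES instance, $\phi^{opt}\ge m$. By (2), with probability $1-o(1)$ the simulation identifies $\lfloor\rho m\rfloor$ users with total throughput at least $\rho/s-o(1)$. They can be served only when $\omega(t)$ lies in the union of their subsets. So these subsets leave at most a fraction $e^{-\rho}-c$ uncovered.

Add subsets greedily until there are $m$. Because a cover of size $m$ exists, each step multiplies the uncovered fraction by at most $1-1/m$. The final uncovered fraction is at most $(e^{-\rho}-c)e^{\rho-1}\le(1-c)/e$. For $\eta<c/e$, this certifies that the instance is not a NO instance.

(b) The users are the pairs $(v,\ell)$ of a vertex and a label. In state $f$, users with $v\in f$ have rate 1. Two of them conflict unless they have different vertices and the same color $\pi_{f,v}(\ell)$. All other users are isolated and have rate 0. The interference degree is at most $\Delta$. Max-weight is solved by trying each color and choosing the best label of that color at each vertex.

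Let $\phi_i(x)=1_{\{x\ge\Delta/m\}}$, and choose $c>0$ with $\rho\Delta/s>1+c$. In a YES instance, $\phi^{opt}\ge m$. With probability $1-o(1)$, the simulation then finds a set $S$ of $\lfloor\rho m\rfloor$ users with total throughput at least $\rho\Delta/s-o(1)$. Hence at least a fraction $c/\Delta$ of the edges contain two non-conflicting users of $S$.

No such set exists in a NO instance. For any $C$, at most $m/C$ vertices have more than $C$ labels in $S$. By regularity, they meet at most a fraction $\Delta/C$ of the edges. Give every other vertex a random one of its labels in $S$, if it has any. Each remaining edge with a non-conflicting pair gets two equal colors with probability at least $C^{-2}$. So the fraction of edges with such a pair is at most $\Delta/C+C^2\eta$. This is less than $c/\Delta$ for suitable constants $C$ and $\eta$.

In both parts the certificate can be checked in polynomial time, so NP = RP. □

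## IV. Arbitrary Sample Paths

We now drop all statistical assumptions. Consider a conflict graph network of interference degree at most $\Delta$ over a known horizon $T$. The rates and graphs form an arbitrary sequence, fixed in advance and revealed one slot at a time. Let $\phi^{off}$ be the largest value of $\phi(\overline x(T))$ for a controller that knows the whole sequence.

The difficulty is that service is wasted if a channel disappears before its user reaches a useful rate. The algorithm responds by committing to a user with a probability that grows as the user's opportunities accumulate.

Fix $\epsilon\in(0,1/4]$ and a positive integer $L$. For each user $i$ and each weight $w=(1+\epsilon)^{-k}\ge\epsilon/M$ that $\phi_i$ reaches, where $k\in\{0,1,\ldots\}$, create an *option* $j$. It has weight $w_j=w$ and threshold $\theta_j=\min\{x:\phi_i(x)\ge w\}>0$. The number of options is at most $N=M(1+2\epsilon^{-1}\ln(M/\epsilon))$. Define

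$$q=\max\big[2,\,(2N/\epsilon^2)^{1/L}\big],\qquad H=\frac{L+1}{1-\epsilon}.$$

Rescale time to $[0,1]$. Let $r_j(t)$ be the rate of the user of option $j$, and call $d_j(t)=w_jr_j(t)/\theta_j$ its *density*. Two options are *adjacent* if their users are equal or currently in conflict.

Each option has a *progress*, initially 0. It is in *stage* $\ell\in\{0,\ldots,L\}$ while its progress lies in $[\ell/H,(\ell+1)/H)$, and it *retires* on finishing stage $L$. In stage $\ell$ it has *mass* $q^{\ell-L}$. On entering a stage, it independently becomes *active* for that stage with probability equal to its mass. At every instant, do the following:

- (Eligibility) Scan the unretired options in order of decreasing density, breaking ties by index. An option is *eligible* if the earlier eligible options adjacent to it have total mass at most $\epsilon^2$.
- (Transmission) An eligible active option transmits unless an earlier adjacent option is also eligible and active.
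- (Progress) Every eligible option gains progress at rate $r_j(t)/\theta_j$, whether or not it transmits.

The transmitting users form an independent set. Decisions change only at slot boundaries and at the at most $N(L+1)$ stage changes. So each slot is a time sharing of polynomially many schedules, and no max-weight call is needed.

*Theorem 3:*

(a) Suppose $L\ge8\Delta q/\epsilon^5$, and let $s=(L+1)/(1-\epsilon)^2$. For every sample path as above, the algorithm achieves

$$\mathbb E\{\phi(s\overline x(T))\}\ge(1-3\epsilon)\phi^{off}-\epsilon .$$

For fixed $\epsilon$ and $\Delta$ and all sufficiently large $M$, the condition holds with $L=\lceil(1+\epsilon)\ln M/\ln\ln M\rceil$.

(b) For fixed $\epsilon$ and all sufficiently large $M$, there are threshold utilities, a horizon $T$, and a random TDMA ON/OFF sample path with the following properties. Every realization has $\phi^{off}\ge1$. Every causal algorithm with speedup $s\le(1-\epsilon)\ln M/\ln\ln M$ has expected utility $O(1/(\epsilon\ln\ln M))$.

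Thus, as $M\to\infty$, the fraction of $\phi^{off}$ that can be guaranteed jumps from nearly 0 to nearly 1 at speedup $\ln M/\ln\ln M$, up to the additive error in (a). The threshold is the same for every fixed $\Delta$.

*Proof:* (Theorem 3 part (a)) Eligibility and progress do not depend on the random activations. Let $A=\mathbb E\{\phi(s\overline x(T))\}$. Let $\mu_j$ be the mass of the last stage that option $j$ finishes, with $\mu_j=0$ if it finishes none.

In a finished stage, the integral of $r_j$ over the eligible times is $\theta_j/H$. At each such time, an earlier option blocks $j$ with probability at most $\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$ no more than a fraction $\epsilon$ of this integral is blocked. This event is independent of the activation of $j$. If it occurs and $j$ is active, its user $i$ has $s\overline x_i(T)\ge s(1-\epsilon)\theta_j/H=\theta_j$. So option $j$ is met with probability at least $(1-\epsilon)\mu_j$.

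The weights of the options met by one user sum to at most $(1+\epsilon)/\epsilon$ times its utility. Hence

$$\sum_jw_j\mu_j\le\frac{(1+\epsilon)A}{\epsilon(1-\epsilon)}\le\frac{2A}\epsilon.\tag{13}$$

Let $J(t)$ be the independent set used at time $t$ by an optimal offline schedule. Let $\mathcal O$ contain, for each user, the heaviest option that this schedule meets, if there is one. Write $w(\cdot)$ for total weight. Then

$$w(\mathcal O)\ge\phi^{off}/(1+\epsilon)-\epsilon.\tag{14}$$

Split $\mathcal O$ into the options $\mathcal O_1$ that retire and the rest, $\mathcal O_2$. Retired options have $\mu_j=1$, and those in $\mathcal O_1$ belong to different users. So $w(\mathcal O_1)\le A/(1-\epsilon)$.

Now let $j\in\mathcal O_2$. The integral of $r_j/\theta_j$ over the times when its user is in $J(t)$ is at least 1, while its final progress is below $1-\epsilon$. So the integral of $d_j$ over the times when its user is in $J(t)$ but $j$ is ineligible is at least $\epsilon w_j$.

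At each such time, the earlier eligible options adjacent to $j$ have total mass above $\epsilon^2$, and each has density at least $d_j$. All options in stage 0 together have mass at most $Nq^{-L}\le\epsilon^2/2$. So mass at least $\epsilon^2/2$ comes from options in later stages. Each of these is adjacent to at most $\Delta$ options of $\mathcal O$ whose users are in $J(t)$. Writing $m_k(t)$ for the current mass of option $k$, we obtain

$$\frac{\epsilon^3}2\,w(\mathcal O_2)\le\Delta\sum_k\int_0^11_{\{k\text{ eligible, in a stage}\ \ge1\}}\,m_k(t)\,d_k(t)\,dt .$$

A stage of mass $m$ contributes at most $mw_k/H$ to the integral. Since $q\ge2$, the masses of the positive stages entered by option $k$ sum to at most $2q\mu_k$. By (13),

$$w(\mathcal O_2)\le\frac{8\Delta q}{\epsilon^4H}\,A\le\epsilon A .$$

Therefore $w(\mathcal O)\le A/(1-2\epsilon)$, and (14) gives the stated bound.

Finally, $\ln(2N/\epsilon^2)=(1+o(1))\ln M$. For the stated $L$, this gives $q=(\ln M)^{1/(1+\epsilon)+o(1)}=o(L)$, so the condition holds for large $M$. □

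*Proof:* (Theorem 3 part (b)) Let $b=\lceil\ln M\rceil$ and $T=1+\lfloor\ln M/\ln b\rfloor$. Let $\phi_i(x)=1_{\{x\ge1\}}$. On the first slot, $b^{T-1}\le M$ users are ON. After each slot but the last, a uniformly random fraction $1/b$ of the ON users stay ON, and the others turn OFF permanently. One user is ON throughout, so $\phi^{off}\ge1$.

For large $M$ we have $s\le(1-\epsilon/2)T$. A user earns utility only if it receives at least $T/s\ge1+\epsilon/2$ slots of service. At least $\epsilon/2$ of this must come before its last ON slot.

Service on a slot is chosen before the survivors of that slot are drawn. So the expected total service given to users before their last ON slots is at most $T/b$. The expected utility is therefore at most $2T/(\epsilon b)=O(1/(\epsilon\ln\ln M))$. □

## V. Conclusions

In the single-hop networks studied here, speedup lets efficient algorithms match the global optimum of any sum of bounded non-decreasing utilities. For i.i.d. channels the obstacle is computational, and the required speedup does not grow with the number of users. It is at most $e$ under the substitutes property. Unless NP = RP, it is asymptotically the interference degree on conflict graphs. For arbitrary sample paths the obstacle is lack of information, and at fixed interference degree the required speedup is asymptotically $\ln M/\ln\ln M$. We have not determined the exact constant under substitutes, which lies between $e/(e-1)$ and $e$ unless NP = RP. Multi-hop routing, non-separable utilities, and the general penalty constraints of [1] are not covered.

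## References

[1] M. J. Neely. Stochastic network optimization with non-convex utilities and costs. *Proc. Information Theory and Applications Workshop*, 2010.

[2] X. Wei and M. J. Neely. Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives. arXiv:1806.00709, 2018.

[3] J. W. Lee, R. R. Mazumdar, and N. B. Shroff. Non-convex optimization and rate control for multi-class services in the Internet. *IEEE/ACM Trans. on Networking*, vol. 13, no. 4, 2005.

[4] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, vol. 64, 2016.

[5] L. Georgiadis, M. J. Neely, and L. Tassiulas. Resource allocation and cross-layer control in wireless networks. *Foundations and Trends in Networking*, vol. 1, no. 1, 2006.

[6] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

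[7] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, vol. 47, no. 4, 2000.

[8] J. G. Dai and B. Prabhakar. The throughput of data switches with and without speedup. *Proc. IEEE INFOCOM*, 2000.

[9] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, vol. 57, no. 3, 1989.

[10] K. Kollias and T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Trans. on Economics and Computation*, vol. 3, no. 4, 2015.

[11] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, vol. 43, no. 2, 2014.

[12] L. M. Ausubel and P. R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, vol. 1, no. 1, 2002.

[13] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, vol. 43, no. 6, 2014.

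[14] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. *Proc. ACM STOC*, 1996.

[15] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar. Throughput and fairness guarantees through maximal scheduling in wireless networks. *IEEE Trans. on Information Theory*, vol. 54, no. 2, 2008.

[16] D. Tse and S. Hanly. Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities. *IEEE Trans. on Information Theory*, vol. 44, no. 7, 1998.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, vol. 45, no. 4, 1998.

[19] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, vol. 40, no. 4, 2004.

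[20] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *Proc.
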